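# Ratchet lower bounds for linear Langevin integrators

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

Let $V\colon\mathbb R^d\to\mathbb R$ be twice continuously differentiable with

$$\sup_{x\in\mathbb R^d}\|\nabla^2V(x)\|_{\rm op}\le\beta\,,\tag{1.1}$$

and write $\pi\propto\exp(-V)$ when this density is normalizable. The note [Avg26] shows that a ripple of wavelength $\sqrt h$ forces a Fisher information error of order $\beta^2dh$ on averaged Langevin Monte Carlo (LMC) with step size $h$. That error concerns one scheme and is detected at the scale of one step. One might hope to escape it with a better discretization, or with a correction of the output. We show that such ripples also cause a macroscopic error, for every discretization in the following class.

A *linear integrator* has a position $X$ and $m\ge0$ auxiliary variables $P$, such as momenta. In dimension one, a step with $s$ stages is

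$$\begin{aligned}
Y_i&=X+\langle u_i,P\rangle+\sqrt h\,\zeta_i-h\sum_{j=1}^sa_{ij}V'(Y_j)\,,\qquad 1\le i\le s\,,\\
X^+&=X+\sqrt h\,\zeta-h\sum_{i=1}^sb_iV'(Y_i)\,,\\
P^+&=AP+\sqrt h\,\xi-h\sum_{i=1}^sq_iV'(Y_i)\,.
\end{aligned}\tag{1.2}$$

Here $u_i,q_i\in\mathbb R^m$, and $A$ is a fixed matrix of spectral radius less than one. The vector $(\zeta_1,\dots,\zeta_s,\zeta,\xi)$ is centered Gaussian with arbitrary covariance and is redrawn at each step. The stages may be implicit; they are uniquely determined when $\beta h$ is small. We require $X$ to be exact for linear $V$:

$$\sum_{i=1}^s b_i=1\qquad\text{and}\qquad\operatorname{Var}\zeta=2\,.\tag{1.3}$$

The coefficients $(a,b,u,q)$ and the noise covariance form the *tableau*. It may be drawn from a bounded set, i.i.d. over the steps, provided that (1.3) always holds, the covariance of $(\zeta,\xi)$ is not random, and one of the following conditions holds.

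- **(F)** The tableau takes finitely many values. This includes every deterministic tableau.
- **(B)** We have $m=0$, $\zeta=\sqrt2B_1$, and $\zeta_i=\sqrt2B_{\tau_i}$, where $\tau_i=\sum_ja_{ij}\in[0,1]$ and $B$ is a Brownian motion independent of the coefficients.

In dimension $d$, apply (1.2) to each coordinate, with independent noises and the corresponding partial derivative of $V$. The reported position is $\hat X_n=X_n+\langle u_0,P_n\rangle$ for a fixed $u_0$. Unless stated otherwise, $P_0/\sqrt h$ has a fixed, possibly degenerate, Gaussian law in each coordinate. The positive constants $c,c_0,C$ depend only on the integrator, and not on $\beta$, $h$, or $d$.

The class contains LMC, consistent Gaussian stochastic Runge–Kutta methods of any order, the overdamped randomized midpoint method [SL19], and unadjusted Hamiltonian Monte Carlo with a fixed number of leapfrog steps. It also contains the Leimkuhler–Matthews scheme and BAOAB [LM13]. For BAOAB with position $x$, time step $\Delta$, and damping factor $\alpha\in[0,1)$, let $P$ be $\Delta$ times the velocity before the merged kick, and take

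$$w=\frac{1+\alpha}{2\,(1-\alpha)}\,,\qquad X=x+wP\,,\qquad h=w\Delta^2\,.$$

The Langevin diffusion has zero mean velocity in every periodic potential. No linear integrator has this property.

**Theorem 1.1 (Linear integrators are ratchets).** Fix a linear integrator. If $\beta h\le c_0$, there is a smooth periodic $W\colon\mathbb R\to[-2,2]$ with $|W''|\le\beta/2$ and the following property. Let $V=W+\tilde V$, where $|\tilde V'|\le c\beta^{5/2}h^2$ and $|\tilde V''|\le\beta/2$. Then, from every initial state,

$$\liminf_{n\to\infty}\frac{\hat X_n}{nh}\ge c\beta^{5/2}h^2\qquad\text{almost surely}\,.\tag{1.4}$$

The exponent does not depend on the order of the scheme or on its number of stages. It is sharp for the class, because LMC attains it.

**Proposition 1.1 (LMC upper bound).** Let $V\colon\mathbb R\to[-2,2]$ be periodic and satisfy (1.1), and let $\beta h\le c_0$. Then LMC satisfies, almost surely,

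$$\Bigl|\lim_{n\to\infty}\frac{X_n}{nh}\Bigr|\le C\beta^{5/2}h^2\,.\tag{1.5}$$

In the three corollaries below, a linear integrator is fixed, and $C_{\rm PI}$ denotes the Poincaré constant of $\pi$.

**Corollary 1.1 (Transience at every step size).**

1. For all $\beta,h>0$, there is a target on $\mathbb R$ satisfying (1.1) and $C_{\rm PI}<\infty$ for which $\hat X_n\to\infty$ almost surely from every initial state. In particular, the chain has no stationary distribution. If $\beta h\le c_0$, one can take $\beta C_{\rm PI}\le C(\beta h)^{-4}$.
2. Let $\kappa\ge C$ and $\beta h\le c_0$. There are a target on $\mathbb R$ satisfying (1.1) and $\beta C_{\rm PI}\le\kappa$, and a law $\mu_0\le C\pi$ for $X_0$, such that $\mathsf{TV}(\operatorname{law}\hat X_n,\pi)\ge1/2$ for all $n\le c\kappa^{5/4}$.

**Corollary 1.2 (Fisher information).** Let $K_0\ge C$, $0<\varepsilon^2\le c\beta\min\{d,K_0\}$, $\beta h\le c_0$, and

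$$N\le c\,\frac{\beta K_0}{\varepsilon^2}\,\Bigl(\frac{\beta\min\{d,K_0\}}{\varepsilon^2}\Bigr)^{1/4}\,.\tag{1.6}$$

There are a target on $\mathbb R^d$ satisfying (1.1) and a law $\mu_0\le\mathrm e^{K_0}\pi$ for $X_0$ such that every mixture $\bar\mu$ of the laws of $\hat X_0,\dots,\hat X_N$ satisfies

$$\inf\bigl\{\mathsf W_2(\bar\mu,\nu):\mathsf{FI}(\nu\,\|\,\pi)\le\varepsilon^2\bigr\}\ge c\,\frac{K_0}{\varepsilon}\,.\tag{1.7}$$

To interpret (1.7), note that $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$. The Langevin diffusion has Wasserstein speed at most $\sqrt{\mathsf{FI}}$ and satisfies $\int\mathsf{FI}\,\mathrm dt\le K_0$, so it travels at most $K_0/\varepsilon$ before its Fisher information drops to $\varepsilon^2$. A correction applied to $\bar\mu$ would still have to cover a constant fraction of that distance.

**Corollary 1.3 (Arbitrary flows).** Let $f\colon\mathbb R^d\to[-1,1]^d$ be smooth with bounded first and second derivatives, and let $\dot z=f(z)$ on $[0,T]$. Let $\beta h\le c_0$. There are $v\asymp\beta^{5/2}h^2$ and, for all large $L$, potentials $V_L$ satisfying (1.1) and $|V_L|\le2d$, such that the integrator started at $X_0=Lz(0)$ obeys

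$$\limsup_{L\to\infty}\mathbb E\sup_{t\le T}\bigl\|L^{-1}\hat X_{\lfloor tL/(vh)\rfloor}-z(t)\bigr\|\le C'\sqrt{\beta h}\,.\tag{1.8}$$

Here $C'$ also depends on $d,f,T$. Under the same rescaling, the Langevin diffusion for $V_L$ converges to the constant path $z(0)$.

The error in (1.8) can be made as small as desired by lowering $\beta$.

For comparison, the Fisher information criterion comes from [BCE+22]. For the uncorrected output of averaged LMC, [Avg26] proves that $\beta^2dK_0/\varepsilon^4$ steps are needed, which exceeds (1.6). Corollary 1.2 instead covers every linear integrator and survives correction of the output. Samplers with rejection steps need only $\tilde O(\beta d^{1/2}K_0/\varepsilon^2)$ queries [CW26], later improved to $d^{1/3}$ [CCRZ26], and this exponent of $\varepsilon$ is optimal [CGLL23]. The proximal sampler is also nearly linear in $\kappa$ [CCSW22]. No linear integrator with a constant step $h\le c_0/\beta$ matches either exponent.

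Lower bounds for particular midpoint schemes on strongly log-concave targets appear in [CCLZ26]. The classical transience examples for LMC [RT96] use superlinear gradients or an unstable step size, whereas here the gradient is bounded and $\beta h$ is arbitrarily small. There is no conflict with high-order results such as [AVZ14], whose constants involve higher derivatives of $V$.

The proof starts from the ripple of [Avg26] and shows that it changes the effective temperature of every linear integrator. Placing stronger ripples on one slope of a smooth periodic potential then produces a current. This last mechanism is the Büttiker–Landauer ratchet [Büt87, Lan88]. That discretization breaks detailed balance was studied in [SCC13, KPR14], and that unresolved oscillations act as noise was observed for gradient descent in [KT20]. We use the standard method of perturbed test functions [PS08].

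The results concern a constant step size and a fixed law of the tableau; they are not oracle lower bounds. For kinetic schemes, the constants depend on the product of the friction and the time step. The hard targets depend on $h$, and the ratchet potentials are not convex.

## 2 Elimination of the fast variables

From now on, rescale space by $\sqrt h$, so that $h=1$ and $\beta$ stands for $\beta h$. We write $O_*(r)$ for a quantity bounded by $Cr\,(1+\|p\|)^C$, where $p$ is the current value of $P$.

Fix $\omega\ge1$, on which constants may depend in this section. Consider potentials

$$U(\eta x)+\frac\delta\omega\,\rho(\eta x)\cos(\omega x)\,,\tag{2.1}$$

where $U,\rho$ are smooth and $\eta,\delta$ are small. In the variables $y=\eta x$ and $\theta=\omega x$, the force is

$$F(y,\theta)=-\eta U'(y)+\delta\rho(y)\sin\theta-\frac{\eta\delta}\omega\,\rho'(y)\cos\theta\,.$$

We treat $y$ and $\theta$ as independent variables. One step of (1.2) solves

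$$F_i=F(y+\eta D_i,\theta+\omega D_i)\,,\qquad D_i=\langle u_i,p\rangle+\zeta_i+\sum_ja_{ij}F_j\,,\tag{2.2}$$

sets $D=\zeta+\sum_ib_iF_i$, and moves $(y,\theta,p)$ to $(y+\eta D,\ \theta+\omega D,\ Ap+\xi+\sum_iq_iF_i)$. Let $\mathsf P$ be its transition operator.

At $\eta=\delta=0$ we obtain the free chain $(\theta,p)\mapsto(\theta+\omega\zeta,Ap+\xi)$, with operator $\mathsf P_0$. Let $\mathsf M$ denote the mean when $\theta$ is uniform on the circle and $p$ independently has its stationary Gaussian law. Let $\mathcal C$ be the space of trigonometric polynomials in $\theta$ whose coefficients are smooth functions of $p$ with all derivatives of polynomial growth.

**Lemma 2.1 (Poisson equation).** If $\psi\in\mathcal C$, then $\mathsf P_0^n\psi-\mathsf M\psi$ and each of its derivatives are $O_*(\mathrm e^{-cn})$. Consequently, $\mathsf R\psi:=\sum_{n\ge0}(\mathsf P_0^n\psi-\mathsf M\psi)$ belongs to $\mathcal C$, and $(I-\mathsf P_0)\mathsf R\psi=\psi-\mathsf M\psi$.

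*Proof.* It suffices to take $\psi=\mathrm e^{\mathrm i\ell\theta}\psi_\ell(p)$. Let $S_n$ be the sum of the first $n$ copies of $\zeta$. Then

$$\mathsf P_0^n\psi=\mathrm e^{\mathrm i\ell\theta}\,\mathbb E\Bigl[\mathrm e^{\mathrm i\ell\omega S_n}\,\psi_\ell\Bigl(A^np+\sum_{k<n}A^{n-1-k}\xi^{(k)}\Bigr)\Bigr]\,.$$

A derivative in $p$ produces the exponentially small factor $A^n$. For the function itself, delete $A^np$ and the terms with $k<n/2$ from the argument of $\psi_\ell$, at a cost of $O_*(\mathrm e^{-cn})$. If $\ell\ne0$, the first half of $S_n$ is now independent of the rest and contributes a factor at most $\mathrm e^{-\omega^2n/2}$. If $\ell=0$, the remaining expectation is exponentially close to $\mathsf M\psi$. □

Let $\phi(y)$ be a smooth test function. A *term of type $(j,k)$* is a product $\mathfrak m(y)\,\psi(\theta,p)$, where $\psi\in\mathcal C$ does not depend on $U,\rho,\phi$, and $\mathfrak m$ is a product of

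- one derivative of $\phi$ of order at least one,
- exactly $k$ derivatives of $\rho$ of order at least zero,
- any number of derivatives of $U$ of order at least one,

whose orders add up to $j$.

**Lemma 2.2 (Effective generator).** For $j\ge1$ and $k\ge0$, there are finite sums $\Phi_{j,k}$ and $\mathcal L_{j,k}\phi$ of terms of type $(j,k)$, the latter depending only on $y$, such that

$$(\mathsf P-I)\Bigl(\phi+\sum_{j,k}\eta^j\delta^k\,\Phi_{j,k}\Bigr)=\sum_{j,k}\eta^j\delta^k\,\mathcal L_{j,k}\phi\tag{2.3}$$

as formal Taylor series. We have $\mathcal L_{j,k}=0$ unless $j$ and $k$ are both even, and

$$\mathcal L_{2,0}\phi=\phi''-U'\phi'\,,\qquad\mathcal L_{2,2}\phi=\alpha_1\rho^2\phi''-\alpha_2\rho^2U'\phi'+\alpha_3\rho\rho'\phi'\,,\tag{2.4}$$

where the $\alpha_i$ depend only on $\omega$ and the integrator.

Suppose also that $U',\rho,\phi'$ are bounded with all their derivatives, and that $\delta=\eta^2$. Then (2.3), with both sums restricted to $j+2k\le6$, holds with error $O_*(\eta^7)$.

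*Proof.* Solve (2.2) order by order. Each power of $\eta$ comes with one derivative in $y$, and each power of $\delta$ comes with one factor of $\rho$. The other factors are polynomials in $p$, the noise, the tableau, and $\exp(\pm\mathrm i\,(\theta+\omega\langle u_i,p\rangle+\omega\zeta_i))$. Hence, for $(j,k)\neq(0,0)$, the Taylor coefficient $\mathsf P_{j,k}$ of $\mathsf P$ sends $\phi$ to a sum of terms of type $(j,k)$, and raises the type of any term by $(j,k)$.

Put $\Phi_{0,0}=\phi$ and define recursively

$$E_{j,k}=\sum_{(j',k')\ne(0,0)}\mathsf P_{j',k'}\Phi_{j-j',k-k'}\,,\qquad\mathcal L_{j,k}\phi=\mathsf ME_{j,k}\,,\qquad\Phi_{j,k}=\mathsf RE_{j,k}\,.\tag{2.5}$$

Lemma 2.1 gives (2.3). These quantities vanish for $j=0$, because $y$ does not move when $\eta=0$.

The dynamics is invariant under $(\delta,\theta)\mapsto(-\delta,\theta+\pi)$. Since the noise is symmetric, it is also invariant under $(\eta,\theta,p)\mapsto(-\eta,-\theta,-p)$. Both maps of $(\theta,p)$ commute with $\mathsf P_0$, $\mathsf M$, and $\mathsf R$. By induction in (2.5), they multiply $E_{j,k}$ by $(-1)^k$ and $(-1)^j$ respectively. Thus $\mathsf ME_{j,k}=0$ if either index is odd.

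For $\delta=0$, condition (1.3) gives $D=\zeta-\eta U'(y)+O(\eta^2)$. Therefore $E_{1,0}=0$ and $E_{2,0}=\phi''-U'\phi'$. The formula for $\mathcal L_{2,2}$ lists all monomials of type $(2,2)$.

Finally, (2.2) is a uniform contraction for small $\eta,\delta$. Implicit differentiation bounds every derivative of $F_i$ in $(\eta,\delta)$ by a polynomial in $\|p\|$ and the noise. Taylor's theorem and the Gaussian moments give the stated error. □

## 3 The temperature defect

In (2.4), $\alpha_1$ is the change in diffusivity caused by the ripple, and $\alpha_2$ is the change in mobility. Their difference

$$\Theta(\omega):=\alpha_1-\alpha_2$$

measures the change in temperature. We show that it cannot vanish identically.

### 3.1 A Gaussian calculation

Run steps $0,\dots,n-1$ from $X_0=0$, with $P_0$ drawn from the stationary law of the free chain. Index all $sn$ stages by $t$ or $r$, and let $n(t)$ be the step containing $t$. If $F_t$ is the force at stage $t$, then (1.2) unrolls to

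$$Y_t=G_t+\sum_rR_{tr}F_r\,,\qquad X_n=S_n+\sum_tb_tF_t\,.\tag{3.1}$$

Given the tableaux, $(G_t)$ and $S_n$ are centered and jointly Gaussian. The coefficient $R_{tr}$ is an entry of $a$ if $n(r)=n(t)$, is $b_r+\langle u_t,A^{n(t)-n(r)-1}q_r\rangle$ if $n(r)<n(t)$, and is zero otherwise. Conditionally on the tableaux, set

$$\sigma_{tr}:=\tfrac12\operatorname{Var}(G_t-G_r)\,,\qquad\chi_t:=\sum_rR_{tr}-\operatorname{Cov}(G_t,S_n)\,.$$

The variable $G_t-S_{n(t)}$ has bounded variance and, since the powers of $A$ are summable, bounded covariance with $S_n$. Together with (1.3), this gives

$$|R_{tr}|\le C\,,\qquad|\chi_t+n(t)|\le C\,,\qquad\sigma_{tr}\ge\tfrac12\,|n(t)-n(r)|-C\,,\tag{3.2}$$

with $C$ independent of $n$ and $\omega$.

**Lemma 3.1 (Formula for the defect).** For every $\omega\ge1$,

$$\Theta(\omega)=\lim_{n\to\infty}\frac1n\,\mathbb E\sum_{t,r}\Bigl[\frac14\,b_tb_r+\frac{\omega^2}2\,b_tR_{tr}\,(\chi_t-\chi_r)\Bigr]\,\mathrm e^{-\omega^2\sigma_{tr}}\,.\tag{3.3}$$

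*Proof.* Take $U(y)=-y$, $\rho=1$, and $\phi(y)=\mathrm e^{-y}$. The force is $\eta+\delta\sin\theta$, and $\mathcal L_{2,2}\phi=\Theta\phi$. When $\delta=0$, condition (1.3) gives $\mathsf P\phi=\phi$ exactly, so $\Phi_{j,0}=\mathcal L_{j,0}\phi=0$ for $j\ge1$. By Lemma 2.2, there is $\Psi=\sum_{j,k=1}^2\eta^j\delta^k\psi_{j,k}$, with $\psi_{j,k}\in\mathcal C$, such that

$$(\mathsf P-I)\bigl[\mathrm e^{-y}(1+\Psi)\bigr]=\eta^2\delta^2\,\Theta\,\mathrm e^{-y}$$

up to multiples of $\eta^3$ and $\delta^3$. Start from $y_0=0$ and an independent uniform $\theta_0$, and sum over $n$ steps. For fixed $n$, Gaussian tails justify differentiation under the expectation. Writing $[\eta^j\delta^k]$ for a Taylor coefficient,

$$n\Theta=[\eta^2\delta^2]\Bigl\{\mathbb E\,\mathrm e^{-y_n}+\mathbb E\bigl[\mathrm e^{-y_n}\Psi(\theta_n,P_n)\bigr]-\mathbb E\,\Psi(\theta_0,P_0)\Bigr\}\,.\tag{3.4}$$

We first compute the leading term. By (3.1),

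$$\mathrm e^{-y_n}=\mathrm e^{-\eta S_n-n\eta^2}\exp\Bigl(-\eta\delta\sum_tb_t\sin(\theta_0+\omega Y_t)\Bigr)\,.$$

The first factor is a probability density. Its effect is to shift each Gaussian variable by $-\eta$ times its covariance with $S_n$. Make this shift and put $\vartheta_t:=\theta_0+\omega\,(G_t+\eta\chi_t)$. Then

$$\theta_0+\omega Y_t=\vartheta_t+\delta\omega\sum_rR_{tr}\sin\vartheta_r+O(\delta^2)\,,$$

and therefore

$$[\delta^2]\,\mathbb E\,\mathrm e^{-y_n}=\mathbb E\sum_{t,r}\Bigl[\frac{\eta^2}2\,b_tb_r\sin\vartheta_t\sin\vartheta_r-\eta\omega\,b_tR_{tr}\cos\vartheta_t\sin\vartheta_r\Bigr]\,.$$

Averaging over $\theta_0$ and the Gaussian variables turns the summand into

$$\Bigl[\frac{\eta^2}4\,b_tb_r\cos\bigl(\eta\omega(\chi_t-\chi_r)\bigr)+\frac{\eta\omega}2\,b_tR_{tr}\sin\bigl(\eta\omega(\chi_t-\chi_r)\bigr)\Bigr]\,\mathrm e^{-\omega^2\sigma_{tr}}\,.$$

Its coefficient of $\eta^2$ is the summand in (3.3).

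It remains to show that the other terms in (3.4) are bounded in $n$. The last one is constant. For the middle one, it suffices to bound $[\eta^j\delta^k]\,\mathbb E[\mathrm e^{-y_n}\psi(\theta_n,P_n)]$ for $\psi\in\mathcal C$ and $j,k\in\{0,1\}$. Make the same shift. At $\delta=0$, the angle $\theta_n$ is uniform and independent of $P_n$, and $P_n$ is the free chain plus $\eta$ times a bounded function of the tableaux. This settles $k=0$.

The derivative in $\delta$ at zero is

$$\sum_t\mathbb E\Bigl[\sin\vartheta_t\,\bigl(-\eta b_t\psi+\omega b_t\,\partial_\theta\psi+\langle A^{n-1-n(t)}q_t,\nabla_p\psi\rangle\bigr)(\theta_n,P_n)\Bigr]\,.$$

Averaging over $\theta_0$ keeps only the Fourier modes $\pm1$ of $\psi$, with phases $\pm\omega\,(S_n-G_t-\eta\,(n+\chi_t))$. By (3.2), a derivative in $\eta$ costs a factor $O(n-n(t))$. At $\eta=0$, condition on the tableaux and apply Lemma 2.1 to the free chain after step $n(t)$. This gains a factor $\mathrm e^{-c(n-n(t))}$, so the sum over $t$ is bounded. □

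For LMC, (3.3) evaluates to $(\sinh\omega^2-\omega^2)/(8\sinh^2(\omega^2/2))>0$. For the diffusion, the analogous integral is $\frac14\cdot\frac2{\omega^2}-\frac{\omega^2}2\cdot\frac1{\omega^4}=0$. The next lemma rules out this cancellation for linear integrators.

### 3.2 High frequencies

**Lemma 3.2 (Non-vanishing defect).** There are $\Gamma_0\ge1/s$ and $\Gamma_2\in\mathbb R$ such that

$$\Theta(\omega)=\tfrac14\,\Gamma_0+\Gamma_2\,\omega^2+o(1)\qquad\text{as }\omega\to\infty\,.$$

In particular, $\Theta(\omega)\ne0$ for all sufficiently large $\omega$.

*Proof.* The pairs with $\sigma_{tr}=0$ contribute $\frac14\Gamma_{0,n}+\Gamma_{2,n}\omega^2$ to the $n$-th average in (3.3). Both coefficients are independent of $\omega$, and they are bounded by (3.2). Pass to a subsequence along which they converge to $\Gamma_0$ and $\Gamma_2$.

The relation $\sigma_{tr}=0$ is an equivalence relation with at most $sn$ classes $I$. By Cauchy–Schwarz and (1.3),

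$$\sum_{\sigma_{tr}=0}b_tb_r=\sum_I\Bigl(\sum_{t\in I}b_t\Bigr)^2\ge\frac1{sn}\,\Bigl(\sum_tb_t\Bigr)^2=\frac ns\,.$$

Hence $\Gamma_0\ge1/s$.

We show that the pairs with $\sigma_{tr}>0$ contribute $o(1)$, uniformly in $n$. By (3.2), there is $\ell_0\ge1$ such that the pairs at least $\ell_0$ steps apart contribute at most $C\omega^2\sum_{\ell\ge\ell_0}\ell\,\mathrm e^{-\omega^2\ell/4}=o(1)$. For the closer pairs, stationarity shows that the law of $\sigma_{tr}$ depends only on $n(t)-n(r)$ and the two stage labels. There are finitely many such laws.

Under (F), each law has finite support. The positive values of $\sigma_{tr}$ are then bounded below, and the summands vanish exponentially.

Under (B), we have $\chi_t=-(n(t)+\tau_t)$ and $\sigma_{tr}=|\chi_t-\chi_r|$. Each summand is at most $C\mathrm e^{-\omega^2\sigma_{tr}/2}$ in absolute value, and dominated convergence applies. □

## 4 The ratchet

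Fix $\omega\ge1$ with $\Theta:=\Theta(\omega)\ne0$. For $\lambda\in[-1,1]$, use (2.1) with $\delta=\eta^2$, $U(y)=\cos y$, and $\rho(y)=1-\lambda\operatorname{sgn}(\Theta)\sin y$:

$$W(x;\lambda):=\cos(\eta x)+\frac{\eta^2}\omega\,\bigl(1-\lambda\operatorname{sgn}(\Theta)\sin(\eta x)\bigr)\cos(\omega x)\,.\tag{4.1}$$

Since $|W''|\le C\eta^2$, for $\beta\le c_0$ we can choose $\eta\asymp\sqrt\beta$ so that $|W|\le2$, $|W''|\le\beta/2$, and $\omega/\eta$ is an integer. Then $W$ is periodic. An overline denotes the mean over a period. Put

$$Z:=\overline{\mathrm e^{U}}=\overline{\mathrm e^{-U}}\,,\qquad v:=\frac{|\Theta|}{Z^2}\,\eta^5\asymp\beta^{5/2}\,.$$

**Lemma 4.1 (Corrected position).** There is a smooth function $H(x,p;\lambda)$ with

$$|H-x|\le C\eta^{-1}+O_*(1)\,,\qquad\|\nabla_{x,p,\lambda}H\|=O_*(1)\,,\tag{4.2}$$

and the following property. Suppose that a step from $(x,p)$ uses the forces $-W'(Y_i;\lambda)+e_i$, where the $e_i$ are arbitrary random variables bounded by one. Then

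$$\mathbb E\,H(X^+,P^+;\lambda)-H(x,p;\lambda)=\lambda v+O_*\bigl(\eta^6+\max_i\|e_i\|_{L^2}\bigr)\,.\tag{4.3}$$

*Proof.* For smooth periodic $\psi$, the equation $\mathcal L_{2,0}\phi=\psi$ has a smooth periodic solution exactly when $\overline{\psi\,\mathrm e^{-U}}=0$. We always select the solution of mean zero, which is odd when $\psi$ is odd. Since $U$ is even, each $\mathcal L_{j,0}$ with $j$ even sends odd functions to odd functions.

Let $\phi_0(y)=Z^{-1}\int_0^y\mathrm e^U$. It is odd, $\phi_0(y)-y$ is periodic, and $\mathcal L_{2,0}\phi_0=0$. Let $\phi_1$ be the odd periodic solution of $\mathcal L_{2,0}\phi_1=-\mathcal L_{4,0}\phi_0$.

Because $\phi_0''=U'\phi_0'$, formula (2.4) gives

$$\overline{\mathrm e^{-U}\mathcal L_{2,2}\phi_0}=\frac1Z\,\bigl(\Theta\,\overline{\rho^2U'}+\alpha_3\,\overline{\rho\rho'}\bigr)=\frac{\lambda|\Theta|}Z\,.$$

The function $\mathcal L_{4,0}\phi_1+\mathcal L_{6,0}\phi_0$ is odd and periodic. We can therefore solve

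$$\mathcal L_{2,0}\phi_2=\frac{\lambda|\Theta|}{Z^2}-\mathcal L_{2,2}\phi_0-\mathcal L_{4,0}\phi_1-\mathcal L_{6,0}\phi_0$$

for a periodic $\phi_2$, which is polynomial in $\lambda$.

Apply Lemma 2.2 to $\phi=\phi_0+\eta^2\phi_1+\eta^4\phi_2$, and let $\Phi=\phi+\sum_{j\ge1,\,j+2k\le6}\eta^{j+2k}\Phi_{j,k}$. Then

$$(\mathsf P-I)\Phi=\bigl(\eta^2\mathcal L_{2,0}+\eta^4\mathcal L_{4,0}+\eta^6\mathcal L_{6,0}+\eta^6\mathcal L_{2,2}\bigr)\phi+O_*(\eta^7)=\eta\lambda v+O_*(\eta^7)\,.$$

Set $H(x,p;\lambda)=\eta^{-1}\Phi(\eta x,\omega x,p)$. Every corrector carries at least one factor of $\eta$, which gives (4.2). We have also proved (4.3) when all $e_i$ vanish.

In general, compare with the unperturbed step driven by the same noise and tableau. The stage equations are a contraction, so the two values of $(X^+,P^+)$ differ by at most $C\max_i|e_i|$. Now use (4.2) and Cauchy–Schwarz. □

*Proof of Theorem 1.1.* Take $\lambda=1$ and $e_i=-\tilde V'(Y_i)$. The forces are bounded, so $P_n$ stays within a constant of the free chain driven by the same noise. By Lemma 4.1,

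$$H(X_n,P_n;1)-H(X_0,P_0;1)=nv+M_n+\sum_{k<n}r_k\,,$$

where $M$ is a martingale whose increments have bounded second moments, and

$$|r_k|\le C\,(\eta^6+\|\tilde V'\|_\infty)\,(1+\|P_k\|)^C\,.$$

Almost surely, $M_n/n\to0$ and $(1+\|P_n\|)^C/n\to0$. The ergodic theorem for the free chain bounds $\limsup_n n^{-1}\sum_{k<n}(1+\|P_k\|)^C$ by a constant independent of the initial state. If $c_0$ and $c$ are small enough, then (4.2) yields $\liminf_n\hat X_n/n\ge v/2\ge c\beta^{5/2}$. In the original units, this speed is $c\,(\beta h)^{5/2}/\sqrt h=c\beta^{5/2}h^2$. □

When $P_0$ has its prescribed Gaussian law, all moments of $P_n$ are bounded uniformly in $n$. After decreasing $c$ and $c_0$, the same decomposition gives

$$\|\hat X_n-X_0-nv\|_{L^2}\le C\,(\eta^{-1}+\sqrt n)+\frac{nv}8\le\frac{C}v+\frac{nv}4\,.\tag{4.4}$$

## 5 The upper bound for LMC

*Proof of Proposition 1.1.* Put $\eta=\sqrt\beta$. From $|V|\le2$ and $|V''|\le\eta^2$ we get $|V'|\le3\eta$. Modulo the period, LMC is uniformly ergodic with a smooth stationary density $\mu$, normalized by $\overline\mu=1$. Its limiting velocity is $\mathsf v=-\overline{\mu V'}$. Write $\|w\|_1=\overline{|w|}$.

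Let $\mathcal T(x)=x-V'(x)$ and $J(x)=\int_x^{\mathcal T^{-1}(x)}\mu$. Then $J'=\mathcal T_\#\mu-\mu$, and for periodic $w$, Fubini's theorem gives

$$\overline{Jw}=\overline{\mu V'\int_0^1w(x-tV'(x))\,\mathrm dt}\,.\tag{5.1}$$

At frequency $k$, stationarity reads $(\mathrm e^{k^2}-1)\,\hat\mu_k=\mathrm ik\hat J_k$. Since $\overline J=-\mathsf v$,

$$\mu'+\mathsf v=-\gamma*J\,,\qquad\text{where}\quad\hat\gamma(k)=\frac{k^2}{\mathrm e^{k^2}-1}\,.\tag{5.2}$$

The kernel $\gamma$ is an even Schwartz function with $\int\gamma=\int z^2\gamma=1$. Hence $\gamma*w-w=\gamma_2*w''$, where $\gamma_2(z)=\int_{|z|}^\infty(t-|z|)\,\gamma(t)\,\mathrm dt$ is even, decays rapidly, and has integral $1/2$.

From $\|J\|_1\lesssim\eta$ and (5.2), we get $\|\mu'\|_1\lesssim\eta$. A change of variables then gives $\|J'\|_1=\|\mu-(\mu\circ\mathcal T)\,\mathcal T'\|_1\lesssim\eta^2$. Since $\mu'+\mu V'+\mathsf v=(\mu V'-J)-\gamma_2*J''$, it follows from (5.1) that

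$$\bigl|\overline{(\mu'+\mu V'+\mathsf v)\,w}\bigr|\lesssim\eta^2\,\|w'\|_\infty\,.\tag{5.3}$$

Integration by parts also gives

$$\bigl|\overline{\mu V'^2w'}\bigr|+\bigl|\overline{\mu\,\mathrm e^VV'^2w'}\bigr|\lesssim\eta^3\,\|w\|_\infty\,.\tag{5.4}$$

Now test (5.2) against $\mathrm e^V$. We have $\gamma*\mathrm e^V=\mathrm e^V+E$, where $E=\gamma_2*(\mathrm e^VV''+\mathrm e^VV'^2)=O(\eta^2)$, and $(\gamma*\mathrm e^V)''=O(\eta^2)$. Taylor expansion in (5.1) yields

$$-\mathsf v\,\overline{\mathrm e^V}=\overline{\mu V'\,\bigl(E-\tfrac12\,\mathrm e^VV'^2-\tfrac12\,V'E'\bigr)}+O(\eta^5)\,.$$

The term containing $E'$ is $O(\eta^5)$ by (5.4). With $Q=\mathrm e^VV'^2$ and $\Delta_zw=w(\cdot+z)-w$,

$$\overline{\mu V'\,(\gamma_2*Q-Q/2)}=-\frac12\int\gamma_2(z)\,\overline{\Delta_z(\mu V')\,\Delta_zQ}\,\mathrm dz=O(\eta^5)\,,$$

because $\|(\mu V')'\|_1\lesssim\eta^2$ and $|Q'|\lesssim\eta^3$. Expanding $\mathrm e^{V(x+z)}$ to first order in $z$ gives

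$$\gamma_2*(\mathrm e^VV'')=\mathrm e^V\,(\gamma_2*V''+V'w')+O(\eta^4)\,,\qquad w=\int z\,\gamma_2(z)\,\Delta_zV'\,\mathrm dz=O(\eta^2)\,.$$

Using (5.4) once more, we are left with

$$-\mathsf v\,\overline{\mathrm e^V}=\overline{\mu\,\mathrm e^V\,V'\,(\gamma_2*V'')}+O(\eta^5)\,.$$

Finally, $V'\,(\gamma_2*V'')=\mathcal B'$ for the periodic function

$$\mathcal B(x)=\int_0^\infty\gamma_2(z)\,\Bigl[V'(x)\,V'(x+z)-\int_{x-z}^xV''(y)\,V'(y+z)\,\mathrm dy\Bigr]\,\mathrm dz\,,$$

which satisfies $\mathcal B=O(\eta^2)$ and $\mathcal B'=O(\eta^3)$. By (5.3),

$$\overline{\mu\,\mathrm e^V\mathcal B'}=-\overline{(\mu'+\mu V')\,\mathrm e^V\mathcal B}=O(\eta^2|\mathsf v|+\eta^5)\,.$$

For small $\eta$, this proves $|\mathsf v|\lesssim\eta^5$. □

## 6 Consequences

For $g>0$ and $|W|\le2$, put

$$V_g(x):=W(x)+\sqrt{1+g^2x^2}\,,\qquad\pi_g\propto\exp(-V_g)\,.$$

The density $\pi_g$ is within a factor $\mathrm e^5$ of $\frac g2\,\mathrm e^{-g|x|}$. The latter has Poincaré constant $4/g^2$, so the bounded perturbation principle [BGL14, Chapter 4] gives $C_{\rm PI}(\pi_g)\le C/g^2$. If $\mu_\Lambda$ is uniform on $[\Lambda/g,(\Lambda+1)/g]$, then

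$$\mu_\Lambda\le2\mathrm e^{\Lambda+6}\,\pi_g\le\mathrm e^{2\Lambda}\,\pi_g\qquad\text{for }\Lambda\ge7\,.\tag{6.1}$$

**Lemma 6.1 (No progress).** There is a constant $\Lambda_0$ with the following property. If $\beta h\le c_0$ and $g^2\le\beta/2$, one can choose a smooth $W$ with $|W|\le2$ such that $V_g$ satisfies (1.1) and, whenever $\Lambda\ge\Lambda_0$ and $X_0\sim\mu_\Lambda$,

$$\mathbb P(g\hat X_n\ge\Lambda/2)\ge\frac34\qquad\text{for all }n\le c\Lambda\,(\beta/g^2)^{5/4}\,.$$

*Proof.* The statement is invariant under rescaling, so let $h=1$. Let $c_1$ be the constant $c$ of Theorem 1.1.

If $g\le c_1\beta^{5/2}$, take $W$ from that theorem. Then $g\le v$, and for large $\Lambda_0$, Chebyshev's inequality and (4.4) give, for every $n$,

$$\mathbb P(g\hat X_n<\Lambda/2)\le\Bigl(\frac{C/v+nv/4}{\Lambda/(2v)+nv}\Bigr)^2\le\frac14\,.$$

Otherwise take $W=0$. In this case $(\beta/g^2)^{5/4}\le c_1^{-1/2}g^{-2}$, so $ng^2\le cc_1^{-1/2}\Lambda$. The force is bounded by $g\le1$, and hence

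$$g\,\|\hat X_n-X_0\|_{L^2}\le C\,\bigl(ng^2+\sqrt{ng^2}+1\bigr)\le\Lambda/4$$

for small $c$ and large $\Lambda_0$. Chebyshev's inequality again concludes. □

*Proof of Corollary 1.1.* For the first part, lower $\beta$ if necessary so that $\beta h\le c_0$, and apply Theorem 1.1 to $V_g$ with $g=c\beta^{5/2}h^2$.

For the second part, apply Lemma 6.1 with $g^2=C\beta/\kappa$. Take $\Lambda$ to be a constant large enough that $\pi_g(gx\ge\Lambda/2)\le1/4$, and use (6.1). □

*Proof of Corollary 1.2.* Enlarge $\Lambda_0$ so that $\Lambda_0\ge80\mathrm e^4$, and set

$$d_0=\min\Bigl\{d,\Bigl\lfloor\frac{K_0}{2\Lambda_0}\Bigr\rfloor\Bigr\}\asymp\min\{d,K_0\}\,,\qquad\Lambda=\frac{K_0}{2d_0}\,,\qquad g=\frac{8\mathrm e^4\varepsilon}{\sqrt{d_0}}\,.$$

With $W$ from Lemma 6.1, take $\pi=\pi_g^{\otimes d}$ and $\mu_0=\mu_\Lambda^{\otimes d_0}\otimes\pi_g^{\otimes(d-d_0)}$. By (6.1), $\mu_0\le\mathrm e^{K_0}\pi$. Condition (1.6) places $N$ within the range of Lemma 6.1, so

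$$\bar\mu(gx_i\ge\Lambda/2)\ge3/4\qquad\text{for }i\le d_0\,.\tag{6.2}$$

Let $\mathsf{FI}(\nu\,\|\,\pi)\le\varepsilon^2$. Choose a smooth increasing $\psi$ that vanishes below $\Lambda/8$, equals one above $\Lambda/4$, and has $\psi'\le10/\Lambda$. Define a vector field by $\Xi_i(x)=\mathrm e^{W(x_i)}\psi(gx_i)$ for $i\le d_0$, and $\Xi_i=0$ otherwise. Integration by parts and Cauchy–Schwarz, as in the Stein bound of [Avg26, Lemma 2.1], give

$$\mathbb E_\nu\bigl[\langle\nabla V,\Xi\rangle-\operatorname{div}\Xi\bigr]\le\varepsilon\,\|\Xi\|_{L^2(\nu)}\le\mathrm e^2\varepsilon\sqrt{d_0}\,.$$

There is no boundary term, because $\Xi$, its divergence, and $\nabla V$ are bounded. The terms containing $W'$ cancel, and the integrand is at least

$$g\sum_{i\le d_0}\Bigl(\frac1{2\mathrm e^2}\,\mathbf 1\{gx_i\ge\Lambda/4\}-\frac{10\mathrm e^2}\Lambda\Bigr)\,.$$

Thus $\sum_{i\le d_0}\nu(gx_i\ge\Lambda/4)\le d_0/2$. By (6.2), under any coupling of $\bar\mu$ and $\nu$, the expected number of coordinates that differ by at least $\Lambda/(4g)$ is at least $d_0/4$. Hence

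$$\mathsf W_2(\bar\mu,\nu)\ge\frac{\sqrt{d_0}\,\Lambda}{8g}=\frac{K_0}{128\mathrm e^4\varepsilon}\,.\qquad\square$$

*Proof of Corollary 1.3.* Let $h=1$, and allow constants to depend on $d,f,T$. Set

$$V_L(x)=\sum_{i=1}^dW\bigl(x_i;f_i(x/L)\bigr)\,.$$

Its Hessian has norm at most $\beta/2+O(1/L)$. At a stage $Y$ of the step from $X_n$, the force on coordinate $i$ differs from $-W'(Y_i;f_i(X_n/L))$ by $O((1+\|Y-X_n\|)/L)$, and by at most one when $L$ is large.

Let $H_n$ be the vector with entries $H(X_{n,i},P_{n,i};f_i(X_n/L))$. Apply Lemma 4.1, and use (4.2) to account for the change in $\lambda$. This gives

$$\mathbb E[H_{n+1}-H_n\mid X_n,P_n]=v\,f(X_n/L)+O_*(\eta^6+L^{-1})\,.$$

Sum over at most $TL/v$ steps and divide by $L$. The maximum of the martingale part tends to zero in $L^2$ by Doob's inequality. The maxima of $\|H_n-X_n\|/L$ and $\|\hat X_n-X_n\|/L$ also tend to zero, because all moments of $P_n$ are bounded. The accumulated remainder has mean at most $C\eta+o(1)$. Grönwall's inequality now gives (1.8).

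For the diffusion, use instead $H^0(x;\lambda)=\int_0^x\mathrm e^{W(\cdot;\lambda)}\big/\overline{\mathrm e^{W(\cdot;\lambda)}}$. It differs from $x$ by a smooth periodic function and solves $(H^0)''=W'\,(H^0)'$. The function $H^0(x_i;f_i(x/L))$ therefore has bounded gradient, and the generator maps it to $O(1/L)$, with constants independent of $L$. By Itô's formula, the diffusion moves by $O(\sqrt L)$ in time $TL/v$. □
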